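# Exact Statistical and Computational Thresholds for Support Union Recovery with Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ linear regressions with independent Gaussian designs that use a common set of $s$ out of $p$ features. Each task has $n\asymp s$ samples, too few to locate any fixed fraction of these features by itself. For every sub-Gaussian law of the coefficients and every polynomial sparsity $s=p^\theta$, we determine how many tasks are needed, with exact constants. Recovery jumps from nothing to almost everything at $K=\log(p/s)/I_*$, where $I_*$ is the maximum of an explicit function of one variable. A linear-time algorithm succeeds above a second, strictly larger threshold, and below it no polynomial of degree $p^c$ beats the trivial estimator. We also find the threshold for exact recovery. For Gaussian coefficients and large enough $\theta$, a linear-time algorithm attains it.

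## 1. Introduction

Sparse linear regression asks for the positions of $s$ nonzero coefficients among $p$, given $n$ noisy linear measurements. With a standard Gaussian design, the Lasso needs about $2s\log(p-s)$ samples (Wainwright, 2009).

When several regressions use the same features, they can share this cost. Obozinski et al. (2011) analyzed the $l_1/l_2$-regularized Lasso for tasks with a common design. Wang, Liang and Xing (2013) treated the multivariate multi-response (MVMR) model
$$Y^{(k)}=X^{(k)}\beta^{(k)}+W^{(k)},\qquad k=1,\dots,K,\tag{1}$$
in which the designs are independent. They located the threshold of that estimator up to constants. In the most favorable cases it is of order $(s/K)\log(p-s)$ samples per task, a saving by the factor $K$.

Their analysis concerns one estimator and treats $K$ as fixed. When $K$ reaches order $\log p$, the formula gives $n\asymp s$, and a task can no longer estimate its coefficients consistently even if it is told the support. This paper determines how much sharing is worth in that regime, both for unrestricted estimators and for efficient ones.

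### 1.1 Main Contributions

Let $\alpha$ be the limit of $n/(s+\sigma^2)$, where $\sigma^2$ is the noise variance, and let $\delta$ be the limit of $n/s$. Let $D(\gamma)$ be the divergence of $\sqrt\gamma\,b+g$ from $g$, where $b$ is a random coefficient and $g$ is standard normal. The function
$$F(\gamma)=D(\gamma)-\frac\delta2\Big(\frac\gamma\alpha-1-\log\frac\gamma\alpha\Big)\tag{2}$$
governs three thresholds.

1. The statistical threshold is $K=\log(p/s)/\max F$.
2. The threshold for low-degree polynomials, matched by a linear-time algorithm, is $K=\log(p/s)/F(\alpha)$.
3. Exact recovery needs in addition a Chernoff condition at the maximizer of $F$.

### 1.2 Comparison to Previous Results

Baron et al. (2009) studied model (1) as distributed compressed sensing and proposed ranking features by their correlations with the responses. Our screening rule is of this type. Aksoylar et al. (2017) and Park et al. (2017) gave information-theoretic bounds. Zhu et al. (2017) gave replica predictions for fixed $K$ and $s\asymp p$.

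The closest work is by Ramesh et al. (2019, 2021). For $n$ well below $s$, they showed that order $(s/n)^2\log p$ tasks are necessary and sufficient, and they left the range of $n$ close to $s$ open. At every fixed signal-to-noise ratio, we obtain the constant for every fixed ratio $n/s$. The constants reveal a computational gap that order bounds cannot detect.

For one task with binary coefficients, Reeves et al. (2019) proved an all-or-nothing transition, and Bandeira et al. (2022) proved low-degree lower bounds for detection. Our computational bound concerns estimation.

Several ingredients come from earlier work. We use the mutual information formula for a dense regression (Reeves and Pfister, 2019; Barbier et al., 2019), information densities indexed by subsets (Scarlett and Cevher, 2017), and an area argument in the spirit of Reeves et al. (2019). We use the cumulant bound of Schramm and Wein (2022); conditioning has been combined with it by Even et al. (2025) and Li (2026). Two-stage selection appears in Ndaoud and Tsybakov (2020), who split the samples. We split the features, which costs nothing in the constant.

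## 2. Problem Formulation and Notations

We consider model (1) under the following conditions.

**(C1)** The $n\times p$ matrices $X^{(k)}$ have i.i.d. $\mathcal N(0,1)$ entries, and $W^{(k)}\sim\mathcal N(0,\sigma^2I_n)$.

**(C2)** The set $S$ of active features is a uniform $s$-subset of $[p]$. The matrix $B=[\beta^{(1)},\dots,\beta^{(K)}]$ vanishes outside the rows in $S$. Its other entries are i.i.d. from a fixed sub-Gaussian law $P$ with second moment one. Designs, noises and $(S,B)$ are independent.

**(P1)** As $p\to\infty$,
$$\frac{\log s}{\log p}\to\theta\in(0,1),\qquad \frac ns\to\delta,\qquad \frac{\sigma^2}s\to\nu,\qquad \frac K{\log(p/s)}\to\kappa,$$
where $\delta,\nu,\kappa\in(0,\infty)$. Thus $\alpha=\delta/(1+\nu)$.

Estimators know $P$ and these parameters. The law $P$ may have an atom at zero, in which case the supports of the tasks overlap only partly. The target $S$ is then the support union together with $o_P(s)$ active rows that happen to be zero.

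Let $x\in\{0,1\}^p$ be the indicator of $S$. An estimator $\hat S$ achieves *almost exact recovery* if $\mathrm E|\hat S\triangle S|=o(s)$, and *exact recovery* if $\Pr(\hat S=S)\to1$. A class of estimators $f$ of $x$ *recovers nothing* if
$$\inf_f\mathrm E\|f-x\|^2=(1-o(1))s,$$
which is the error of $f=0$.

### 2.1 Notations

Let $b\sim P$ and $g\sim\mathcal N(0,1)$ be independent. The likelihood ratio of $\sqrt\gamma\,b+g$ to $g$ is
$$L_\gamma(z)=\mathrm E_b\exp(\sqrt\gamma\,bz-\gamma b^2/2).$$
Define
$$D(\gamma)=\mathrm E\log L_\gamma(\sqrt\gamma\,b+g),\qquad M_\gamma(\lambda)=\mathrm E\,L_\gamma(g)^\lambda .$$
Since $L_\gamma(z)\le e^{z^2/2}$ and $P$ is sub-Gaussian, $M_\gamma(\lambda)$ is finite for some $\lambda>1$.

Let $i(\gamma)$ and $\mathrm{mmse}(\gamma)$ be the mutual information and the minimum mean squared error for $b$ in this scalar channel. Then $D(\gamma)=\gamma/2-i(\gamma)$ and $i'=\mathrm{mmse}/2$ (Guo et al., 2005). The critical points of $F$ are therefore the solutions of
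$$\gamma=\frac{\delta}{\nu+\mathrm{mmse}(\gamma)}.\tag{3}$$
Let $\gamma_A$ be the smallest solution, let $\gamma_*$ maximize $F$, and put $I_*=F(\gamma_*)$. The three thresholds are
$$\kappa_{\rm inf}=\frac1{I_*},\qquad \kappa_{\rm alg}=\frac1{D(\alpha)},\qquad \kappa_{\rm ex}(\gamma)=\inf_{0<\lambda<1}\frac{1-\lambda(1-\theta)}{(1-\theta)\log(1/M_\gamma(\lambda))}.$$

We write $X_j$ for a column and $X_A$ for a set of columns. We drop the task index when only one task is involved. The data of the first $k$ tasks are denoted by $\mathcal F_k$. Densities are written $\mathsf p(\cdot)$, and $\xi(y)=y-1-\log y$. Constants $C$ may depend on $P,\theta,\delta,\nu,\kappa$.

## 3. Main Results

### 3.1 Achievability and Converse

All three theorems assume (C1), (C2) and (P1).

**Theorem 1 (statistical threshold).** *If $\kappa>\kappa_{\rm inf}$, almost exact recovery is possible. If $\kappa<\kappa_{\rm inf}$, the class of all estimators recovers nothing.*

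An estimator has *degree $d$* if each of its coordinates is a polynomial of degree at most $d$ in the entries of the designs. Its coefficients may be arbitrary functions of the responses.

**Theorem 2 (computational threshold).** *If $\kappa>\kappa_{\rm alg}$, an algorithm with $O(npK)$ arithmetic operations achieves almost exact recovery. If $\kappa<\kappa_{\rm alg}$, there is $c>0$ such that estimators of degree $p^c$ recover nothing.*

The converse is unconditional for this class. It is not a statement about all polynomial-time algorithms.

**Theorem 3 (exact recovery).** *Suppose that $F$ has a unique maximizer.*

*(a) If $\kappa>\max\{\kappa_{\rm inf},\kappa_{\rm ex}(\gamma_*)\}$, exact recovery is possible.*

*(b) If $\kappa<\max\{\kappa_{\rm inf},\kappa_{\rm ex}(\gamma_*)\}$, every estimator has $\Pr(\hat S=S)\to0$.*

*(c) If $\kappa>\max\{\kappa_{\rm alg},\kappa_{\rm ex}(\gamma_A)\}$, an algorithm with $O(npK)$ arithmetic operations achieves exact recovery.*

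For given $P$ and $\delta$, the maximizer is unique for all but countably many $\nu$ (Appendix D).

### 3.2 Implications

**Corollary 1 (The Limit of Sharing).** *We always have $\kappa_{\rm inf}<\kappa_{\rm alg}$. At the computational threshold,*
$$n\sim2(s+\sigma^2)\Big[\frac{\log(p/s)}K+i(\alpha)\Big].\tag{4}$$

*Proof.* We have $F(\alpha)=D(\alpha)$ and $F'(\alpha)=D'(\alpha)>0$. Equation (4) restates $\kappa D(\alpha)=1$. ∎

The first term of (4) shows the saving by $K$ found by Wang et al. (2013). The second is the price of not knowing the coefficients, and every task pays it.

As $\delta\to\infty$, we have $D(\alpha)\sim\alpha/2$ and $I_*\sim(\delta/2)\log(1+1/\nu)$. The two formulas then become $nK=2(s+\sigma^2)\log(p/s)$ and $nK=2s\log(p/s)/\log(1+s/\sigma^2)$. The latter is the single-task threshold of Reeves et al. (2019).

**Corollary 2 (Gaussian Coefficients).** *The law $P=\mathcal N(0,1)$ maximizes both $\kappa_{\rm inf}$ and $\kappa_{\rm alg}$. For this law, (3) has one solution, and*
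$$D(\gamma)=\frac{\gamma-\log(1+\gamma)}2,\qquad M_\gamma(\lambda)^2=\frac{(1+\gamma)^{1-\lambda}}{1+(1-\lambda)\gamma}.$$
*If $\delta\le1$, then as $\nu\downarrow0$,*
$$\kappa_{\rm inf}\to\frac2{\delta+(1-\delta)\log(1-\delta)},\qquad \kappa_{\rm alg}\to\frac2{\delta-\log(1+\delta)}.$$

*Proof.* We have $i(\gamma)\le\frac12\log(1+\gamma)$, with equality for the Gaussian law. In that case $\mathrm{mmse}(\gamma)=1/(1+\gamma)$, and the rest follows by substitution. ∎

For example, with $n=s$ and small noise, about $2\log(p/s)$ tasks suffice statistically, whereas the computational threshold is about $6.52\log(p/s)$. As $\delta\to0$, both constants are asymptotic to $4/\alpha^2$.

**Corollary 3 (Overlapping Supports).** *Suppose each task uses each active feature with probability $q$, with coefficient $q^{-1/2}$. For $0<q<1$, both $D(\alpha)$ and $I_*$ are strictly smaller than at $q=1$. The loss is at most the binary entropy of $q$.*

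*Proof.* For $\gamma>0$, $i(\gamma)$ is positive and at most this entropy, and it vanishes when $q=1$. ∎

Thus, for a fixed union size and a fixed signal strength per task, intermediate overlap is the hardest case.

**Corollary 4 (No Gap for Exact Recovery).** *Suppose (3) has one solution. Then there is $\theta_0<1$ such that, for $\theta>\theta_0$, the algorithm of Theorem 3(c) attains the statistical threshold for exact recovery.*

*Proof.* Here $\gamma_A=\gamma_*$. As $\theta\to1$, $\kappa_{\rm ex}(\gamma_*)\to\infty$, while $\kappa_{\rm alg}$ stays fixed. ∎

## 4. Proof of Theorem 1

We compute $I(S;\mathcal F_K)$ and deduce both directions from it. We start with a known formula.

**Lemma 1** (Barbier et al., 2019, Theorem 1, for the linear channel). *Let $X$ be an $n\times\ell$ standard Gaussian matrix, let $\beta$ have i.i.d. entries from $P$, and let $Y=X\beta+u$ with $u\sim\mathcal N(0,vI_n)$. If $\ell/s\to t>0$ and $v/s\to w>0$, then*
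$$\frac1sI(\beta;Y\mid X)\to\mathcal J_t(w):=\min_{\gamma>0}\Big\{t\,i(\gamma)+\frac\delta2\,\xi\Big(\frac{\gamma w}\delta\Big)\Big\}.$$

If $P$ is a point mass, both sides vanish. Put $F_t(\gamma)=tD(\gamma)-\frac\delta2\xi(\gamma/\alpha)$, so that $F_1=F$. For $w=\nu+1-t$, the expression in braces equals
$$\frac\delta2\log\frac{1+\nu}w-F_t(\gamma).\tag{5}$$

The next two lemmas, proved in Appendices A and B, show that a choice made from all the tasks barely disturbs any one of them. Let $U=(\beta_S,X,W/\sigma)$ collect the variables of one task.

**Lemma 2.** *Let $T$ be a discrete random variable with $I(T;U\mid S)=o(s)$. There is $U'$ which, given $S$, has the law of $U$ and is independent of $T$, and which satisfies $\mathrm E\|U-U'\|^2=o(s)$. In particular, $\|X-X'\|_{\rm op}=o_P(\sqrt s)$ and $\|Y-Y'\|=o_P(s)$.*

For $A\subseteq S$, let $\iota_A=\log[\mathsf p(Y\mid X_A)/\mathsf p(Y)]$, where the numerator is the density of $Y$ given $|A|$ active columns.

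**Lemma 3.** *(a) $\mathrm E\iota_S=sI_*+o(s)$.*

*(b) If $T\subseteq S$ is random and $I(T;U\mid S)=o(s)$, then $\mathrm E\iota_T\le I_*\mathrm E|T|+o(s)$.*

*(c) $\log \mathsf p(Y\mid X_S)$ differs from its mean by $o(s)$ in $L^1$.*

The last lemma, proved in Appendix C, describes the correlation of held-out features with a residual. Fix $J\subseteq[p]$ and put
$$u^{(k)}=X_J^{(k)}\beta_J^{(k)}+W^{(k)},\qquad V_k=\sigma^2+\|\beta_J^{(k)}\|^2.$$

**Lemma 4.** *Let $r^{(1)},\dots,r^{(K)}$ be unit vectors computed from the responses and the columns outside $J$. Suppose that $a_k=\langle u^{(k)},r^{(k)}\rangle/V_k$ satisfies $K^{-1}\sum_k(a_k-\sqrt\gamma)^2\to0$ in probability. For a bounded Lipschitz function $\phi$, put*
$$Z_j=\sum_k\phi\big(\langle X_j^{(k)},r^{(k)}\rangle\big).$$
*Then there are vectors $g_j\sim\mathcal N(0,I_K)$, each independent of $(S,B)$, such that*
$$\max_{j\in J}\Big|Z_j-\sum_k\phi(\sqrt\gamma\,B_{jk}+g_{jk})\Big|=o_P(K).$$
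*The difference is zero for $j\notin S$.*

We always take $\phi$ to be $\log L_\gamma$ clipped to a large interval $[-R,R]$. This function is Lipschitz because $\log L_\gamma$ is convex.

*Screening.* Take $J=[p]$ and $r^{(k)}=Y^{(k)}/\|Y^{(k)}\|$. Lemma 4 applies with $\gamma=\alpha$. Given $\varepsilon>0$, choose $R$ so that
$$\mathrm Ee^{\phi(g)}\le e^\varepsilon,\qquad \mathrm E\phi(\sqrt\alpha\,b+g)\ge D(\alpha)-\varepsilon.$$
Mark feature $j$ if $Z_j\ge K(D(\alpha)-2\varepsilon)$. By the law of large numbers, all but $o_P(s)$ active features are marked. Given $S$ and the responses, inactive features are marked independently, each with probability at most
$$e^{-K(D(\alpha)-3\varepsilon)}.\tag{6}$$

*Evaluation of the mutual information.* Write $\iota(A)=\sum_k\iota_A^{(k)}$. Extend this definition to any $s$-set $S'$ by inserting its columns into the same density. Let $\mathcal Z$ be the average of $e^{\iota(S')}$ over all $S'$. Then
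$$I(S;\mathcal F_K)=K\,\mathrm E\iota_S-\mathrm E\log\mathcal Z.$$
The last expectation is the mutual information between the designs and the responses, so it is nonnegative.

Averaging $e^{\iota(S')}$ over the inactive columns gives $e^{\iota(S'\cap S)}$. A uniform $S'$ contains a given set $A$ with probability at most $(s/p)^{|A|}$. Jensen's inequality therefore gives
$$\mathrm E\log\mathcal Z\le s\log2+\mathrm E\max_{A\subseteq S}\big\{\iota(A)-|A|\log(p/s)\big\}.$$

Let $T$ be the maximizer. Given $S$, the tasks are i.i.d. and $T$ is a symmetric function of them. Each task therefore has
$$I(T;U\mid S)\le H(T\mid S)/K\le s/K=o(s).$$
By Lemma 3(b), $\mathrm E\log\mathcal Z\le s\,(KI_*-\log(p/s))_++o(Ks)$. Since also $I(S;\mathcal F_K)\le\log\binom ps$, we obtain
$$I(S;\mathcal F_K)=s\min\{KI_*,\log(p/s)\}+o(Ks).\tag{7}$$

*Achievability.* Let $\kappa I_*>1$. Reserve a small fixed fraction of the tasks, so that the inequality still holds for the others. By (7), the conditional entropy of $S$ given those others is $o(Ks)$. They therefore determine a list of $e^{o(Ks)}$ sets of size $s$ that contains $S$ with probability $1-o(1)$.

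Run screening on the reserved tasks, and output the listed set with the most marks. By (6), a given listed set contains $\eta s$ marked inactive features with probability at most $2^se^{-c\eta Ks}$. A union bound excludes this for the whole list, for every fixed $\eta>0$. Since $S$ has $s-o_P(s)$ marks, the output contains $s-o_P(s)$ active features.

*Converse.* Let $\kappa I_*<1$, and choose $K'\sim\kappa'\log(p/s)$ with $\kappa<\kappa'<1/I_*$. The response of a new task is independent of $S$ and of the earlier tasks. The chain rule and (7) give
$$\sum_{k<K'}I\big(X^{(k+1)};Y^{(k+1)}\mid\mathcal F_k\big)=K'\,\mathrm E\iota_S-I(S;\mathcal F_{K'})=o(Ks).\tag{8}$$

Let $\pi_j(k)=\Pr(j\in S\mid\mathcal F_k)$. Let $\tau$ be the total variation distance between the law of $(X_j,Y)$ for an active $j$ and the product of its marginals. It is bounded away from zero, because $\langle X_j,Y\rangle/\|Y\|$ tends in law to $\sqrt\alpha\,b+g$ in the first case and is standard normal in the second.

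Given $\mathcal F_k$, the corresponding distance for feature $j$ in the new task is $\tau\pi_j(k)$. The new columns are independent, so Pinsker's inequality yields
$$I\big(X^{(k+1)};Y^{(k+1)}\mid\mathcal F_k\big)\ge\sum_jI\big(X_j^{(k+1)};Y^{(k+1)}\mid\mathcal F_k\big)\ge2\tau^2\,\mathrm E\|\pi(k)\|^2.$$
The right side is nondecreasing in $k$. Hence (8) implies $\mathrm E\|\pi(K)\|^2=o(s)$. The minimum mean squared error for $x$ is $s-\mathrm E\|\pi(K)\|^2$, which proves the converse. ∎

## 5. Proof of Theorem 2

If $\kappa D(\alpha)>1$, then (6) is $o(s/p)$ for small $\varepsilon$, and screening achieves almost exact recovery.

Now let $\kappa D(\alpha)<1$ and $d=\lfloor p^c\rfloor$, where $c>0$ is small. We give the estimator all marginal correlations for free, together with a short summary of each block of features. The summaries make the blocks conditionally independent, but they are too short to reveal much of the support.

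For each task, rotate the rows of $X$ by an orthogonal matrix depending on $Y$, so that the first row becomes $z=X^TY/\|Y\|$. Let $\tilde X$ consist of the other rows, and put $V=\sigma^2+\|\beta\|^2$. Given $B$ and the responses, all rows are independent, with
$$z\sim\mathcal N\Big(\frac{\|Y\|\beta}V,\ I-\frac{\beta\beta^T}V\Big),\qquad\text{each row of }\tilde X\sim\mathcal N\Big(0,\ I-\frac{\beta\beta^T}V\Big).\tag{9}$$
We denote the true law by $\mathbb P$.

*A reference law.* Put $\rho=s/p$, $V_0=s+\sigma^2$ and $\alpha_p=n/V_0$. Define a law $\mathbb Q$ as follows.

- The $x_j$ are i.i.d. Bernoulli$(\rho)$, and active rows of $B$ have i.i.d. entries from $P$.
- The responses are $\mathcal N(0,V_0I_n)$ and independent of everything else.
- Each $z^{(k)}$ equals $\sqrt{\alpha_p}\,\beta^{(k)}$ plus independent standard Gaussian noise.

Let $\mathcal L_j=\prod_kL_{\alpha_p}(z_j^{(k)})$. Since $\kappa D(\alpha)<1$, the Chernoff bound gives $a\in(0,\theta/2)$ such that
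$$\mathbb Q\big(\rho\mathcal L_j>p^{-2a}\mid x_j=1\big)\le p^{-2a}.\tag{10}$$

Partition $[p]$ into $G=\lceil sp^{-a}\rceil$ blocks of nearly equal size. The *summary* of block $l$ consists of:

- its number of active features;
- whether all its coefficients are at most $\log p$ in absolute value;
- the $2K$ numbers $\|\beta_l^{(k)}\|^2$ and $\langle z_l^{(k)},\beta_l^{(k)}\rangle$, rounded down to multiples of $p^{-10}$ and clipped to $[-p^2,p^2]$.

A summary takes at most $e^{\log^3p}$ values. Let $\omega$ consist of the responses, the vectors $z^{(k)}$ and all the summaries. Under $\mathbb Q(\cdot\mid\omega)$, the blocks of $(x,B)$ are independent.

*Overlap within a block.* Under $\mathbb Q$, let $A$ be a set of at most $2p^a$ features in block $l$, chosen from the vectors $z^{(k)}$ and independent randomness. We bound $|A\cap S|$ by the sum of two counts.

The first counts the active features of the block with $\rho\mathcal L_j>p^{-2a}$. By (10), it is a sum of independent indicators with total mean at most one. The second counts the remaining active features of $A$. Given the $z^{(k)}$ and $A$, it has the same property, because each of these features is active with probability at most $2p^{-2a}$. Consequently,
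$$\mathbb Q(|A\cap S|\ge2d^2)\le2/(d^2)!.$$

Let $N_l$ be the number of active features in block $l$ shared by two independent draws from $\mathbb Q(\cdot\mid\omega)$. For each fixed value of the summary, the second draw is a set chosen in the above way. A union bound over these values gives
$$\mathbb Q\big(N_l\ge2d^2,\ \text{block }l\text{ has at most }2p^a\text{ active features}\big)\le2e^{\log^3p}/(d^2)!.$$
We apply Markov's inequality and $N_l\le p$. Outside a set of $\omega$ of $\mathbb Q$-probability $e^{-d}$, every block with at most $2p^a$ active features satisfies
$$\mathrm E_{\mathbb Q}[N_l^m\mid\omega]\le(3d^2)^m\qquad(1\le m\le d+1).\tag{11}$$

*Comparison of the laws.* Put $w=\langle z,\beta\rangle$ for each task. By (9), the density of $(x,B,Y,z)$ under $\mathbb P$ with respect to $\mathbb Q$ is
$$\frac{\mathbf 1\{|S|=s\}}{\mathbb Q(|S|=s)}\prod_{\text{tasks}}\Big(\frac{V_0}V\Big)^{n/2}\frac{\sqrt V}{\sigma}\exp\Big(\frac{\|Y\|^2}{2V_0}-\frac{(\|Y\|-w)^2}{2\sigma^2}-\sqrt{\alpha_p}\,w+\frac{\alpha_p\|\beta\|^2}2\Big).\tag{12}$$
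Each task contributes $O(1)$ to the divergence of $\mathbb P$ from $\mathbb Q$. Indeed, both $V/V_0-1$ and $\|Y\|/V-\sqrt{\alpha_p}$ are $O(s^{-1/2})$ in $L^4$, and the covariance in (9) differs from $I$ in one direction only. The first factor contributes $O(\log s)$. Hence (12) is at most $e^{\log^2p}$ with $\mathbb P$-probability $1-o(1)$.

Let $\mu(\omega)$ be the infimum of (12) over all $(x,B)$ compatible with $\omega$. Call $\omega$ *good* if:

1. the block counts are at most $2p^a$ and sum to $s$, all coefficients are at most $\log p$ in absolute value, and no summary entry equals $\pm p^2$;
2. for each task, $\|Y\|\le p^2$ and the rounded values of $\|\beta_l\|^2$ sum to at most $2s$;
3. $\mu(\omega)\le e^{\log^2p}$;
4. (11) holds for every block.

Conditions 1–3 hold with $\mathbb P$-probability $1-o(1)$. Under them, $\omega$ determines every $w$ and $\|\beta\|^2$ to within $p^{-9}$. The logarithm of (12) has derivatives $O(p^3)$ in these variables, so (12) equals $(1+o(1))\mu(\omega)$ uniformly. The $\mathbb P$-probability that conditions 1–3 hold and condition 4 fails is thus at most $2e^{\log^2p-d}=o(1)$.

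Let $V_k'$ be $\sigma^2$ plus the sum of the rounded values of $\|\beta_l^{(k)}\|^2$. Define a measure $\mathbb P'$ in three steps. Give good $\omega$ the weight $\mu(\omega)\mathbb Q(d\omega)$, draw $(x,B)$ from $\mathbb Q(\cdot\mid\omega)$, and draw $\tilde X$ as in (9) with $V_k'$ in place of $V$.

This replacement lowers one variance in each row by a factor $1-O(p^{-9})$. It therefore raises the joint density of $\tilde X$ by a factor of at most $1+o(1)$. So $\mathbb P'$ has mass $1-o(1)$, and $(1-o(1))\mathbb P'\le\mathbb P$.

Given $\omega$, an estimator $f$ of degree $d$ is a polynomial of degree at most $d$ in $\tilde X$. Let $\Gamma(\omega)$ be the supremum of $\mathrm E\langle f,x\rangle/(\mathrm E\|f\|^2)^{1/2}$ over such polynomials, under $\mathbb P'(\cdot\mid\omega)$. Applying Cauchy–Schwarz to the leftover mass gives
$$\mathrm E_{\mathbb P}\langle f,x\rangle\le\big(\mathrm E_{\mathbb P}\|f\|^2\big)^{1/2}\Big(o(\sqrt s)+\sup_{\omega\text{ good}}\Gamma(\omega)\Big).\tag{13}$$

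*Evaluation of $\Gamma(\omega)$.* We use the following bound.

**Lemma 5** (Schramm and Wein, 2022, Theorem 2.2). *Suppose we observe $\Xi$ plus standard Gaussian noise independent of $(y,\Xi)$, where $y$ is a scalar and all moments are finite. Every polynomial $f$ of degree at most $d$ in the observation satisfies*
$$(\mathrm Efy)^2\le\mathrm Ef^2\sum_{|\mathbf m|\le d}\frac{c_{\mathbf m}^2}{\mathbf m!},$$
*where $c_{\mathbf m}$ is the joint cumulant of $y$ and $m_i$ copies of each $\Xi_i$.*

Fix a good $\omega$ and put $c_0=\nu/(3+\nu)$. Then $\|\beta^{(k)}\|^2/V_k'\le1-c_0$, so $\tilde X/\sqrt{c_0}$ has the form required by Lemma 5. Given $B$, the rows of $\Xi$ are centered Gaussian with covariance $c_0^{-1}[(1-c_0)I-\beta^{(k)}\beta^{(k)T}/V_k']$.

The identity part cancels from the generating function of the cumulants:
$$\sum_{\mathbf m}\frac{c_{\mathbf m}t^{\mathbf m}}{\mathbf m!}=\frac{\mathrm E\,x_je^{\langle t,\Xi\rangle}}{\mathrm E\,e^{\langle t,\Xi\rangle}}=\sum_{m\ge0}\frac{\operatorname{cum}(x_j,\Theta,\dots,\Theta)}{m!},\qquad \Theta=-\sum_{k=1}^K\sum_{i<n}\frac{\langle t_{k,i},\beta^{(k)}\rangle^2}{2c_0V_k'}.$$
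Here the $m$th term contains $m$ copies of $\Theta$.

A homogeneous term $\langle\mathcal A,t^{\otimes2m}\rangle$ contributes at most $(2m)!\,\|\mathcal A\|^2$ to the sum in Lemma 5, where the norm is Euclidean. We use $(2m)!\le4^m(m!)^2$ and $n/(c_0V_k')^2\le C/s$, and sum over $j$. This gives
$$\Gamma(\omega)^2\le\sum_{m\le d/2}\Big(\frac Cs\Big)^m\sum_{k_1,\dots,k_m}\Big\|\operatorname{cum}\big(x,(\beta^{(k_1)})^{\otimes2},\dots,(\beta^{(k_m)})^{\otimes2}\big)\Big\|^2.\tag{14}$$

Split each cumulant tensor according to the blocks $l_0,l_1,l_1',\dots,l_m,l_m'$ of its $2m+1$ indices. Form a graph on these blocks with edges $l_il_i'$. Since the blocks are independent, the piece vanishes unless this graph, including the vertex $l_0$, is connected. A connected graph has at most $m+1$ vertices. Hence at most $G^{m+1}(m+1)^{2m+1}$ pieces are nonzero.

By the moment formula for cumulants, each piece is a combination of tensor products of moments. The absolute values of the coefficients sum to at most $(m+1)^{m+1}$.

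The squared norm of a moment tensor is the expected product of inner products between two independent draws. In block $l$, each such inner product is at most $N_l\log^2p$ in absolute value. By independence and (11), each tensor product therefore has squared norm at most $(3d^2\log^2p)^{2m+1}$.

Substituting these bounds into (14) gives, for an absolute constant $C_1$,
$$\Gamma(\omega)^2\le G\sum_{m\le d/2}\Big(\frac{CKG}s\Big)^m(d\log p)^{C_1(m+1)}.$$
Since $G/s\le2p^{-a}$, the right side is $o(s)$ when $c<a/(2C_1)$. Then (13) gives $\mathrm E\|f-x\|^2\ge s-o(s)$, uniformly in $f$. ∎

## 6. Proof of Theorem 3

We first identify how well a task can estimate its own noise when the support is known. The proof is in Appendix D.

**Lemma 6.** *In the setting of Lemma 1, let $w=\nu+1-t$, and suppose that $F_t$ has a unique maximizer $\gamma_t$. Put $\hat u=\mathrm E[u\mid X,Y]$. Then $\|\hat u\|^2/v^2$ and $\langle u,\hat u\rangle/v^2$ both tend to $\gamma_t$ in $L^1$.*

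### 6.1 Achievability

Fix $t<1$ close to one, and cover $[p]$ by finitely many sets $J$ of size $(1-t+o(1))p$. It suffices to recover $S\cap J$ for each $J$. Put $w=\nu+1-t$, so that $V_k/s\to w$.

*The final test.* Suppose we have residuals that satisfy Lemma 4 for some $\gamma$ with $\kappa>\kappa_{\rm ex}(\gamma)$. Choose $\lambda\in(0,1)$ witnessing this inequality. For a large clipping level, both $\mathrm Ee^{\lambda\phi(g)}$ and $\mathrm Ee^{(\lambda-1)\phi(\sqrt\gamma b+g)}$ are at most $M_\gamma(\lambda)+\varepsilon$.

Declare $j$ active if $Z_j\ge\log(p/s)$. By Lemma 4, the Chernoff bound and a union bound, the probability of any error is at most
$$o(1)+s^\lambda p^{1-\lambda}\big(M_\gamma(\lambda)+\varepsilon\big)^Ke^{o(K)}.$$
This tends to zero for small $\varepsilon$.

Since $M_\gamma(\lambda)$ is continuous in $\gamma$, it remains to construct residuals with $\gamma$ arbitrarily close to $\gamma_A$ for part (c), and to $\gamma_*$ for part (a). Both constructions are symmetric in the tasks, and $a_k^2\le\|u^{(k)}\|^2/V_k^2$ is uniformly integrable. So we only need $a_1\to\sqrt\gamma$ in probability.

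*Residuals for part (c).* Let $T$ be the set of features outside $J$ marked by screening. It does not use the columns in $J$, and $\mathrm E|T\triangle(S\setminus J)|=o(s)$. Hence $H(T\mid S)=o(Ks)$, and each task has $I(T;U\mid S)=o(s)$.

For each task, put $A=X_T/\sqrt n$ and $y=Y/\sqrt n$. Starting from $\hat\beta^0=0$ and $r^0=y$, run a fixed number of steps of approximate message passing:
$$\hat\beta^{m+1}=\eta_m(\hat\beta^m+A^Tr^m),\qquad r^{m+1}=y-A\hat\beta^{m+1}+c_mr^m.$$
The $\eta_m$ are Lipschitz scalar functions, applied coordinatewise. The constants are defined by $e_0=1$ and
$$\gamma^{[m]}=\frac\delta{w+te_m},\qquad e_{m+1}=\mathrm E\Big[\eta_m\Big(b+\frac g{\sqrt{\gamma^{[m]}}}\Big)-b\Big]^2,\qquad c_m=\frac t\delta\,\mathrm E\,\eta_m'\Big(b+\frac g{\sqrt{\gamma^{[m]}}}\Big).$$

Suppose first that $T$ is independent of the task. The coefficients on $T$ then have empirical law tending to $P$, with converging second moment. The missed features add Gaussian noise of variance $o_P(s)$. State evolution (Bayati and Montanari, 2011; Berthier et al., 2020) gives, in probability,
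$$\frac{\|r^m\|^2}n\to\frac1{\gamma^{[m]}},\qquad \frac{\langle u,r^m\rangle}{n^{3/2}}\to\frac w\delta.$$

These limits also hold for the actual $T$. Indeed, Lemma 2 replaces the task by an independent copy while changing $A$ by $o_P(1)$ in operator norm, and $y$ and $u/\sqrt n$ by $o_P(\sqrt s)$. A fixed number of Lipschitz steps then changes $r^m$ by $o_P(\sqrt s)$.

The unit vector along $r^m$ thus has $a_1\to\sqrt{\gamma^{[m]}}$. Choose the $\eta_m$ to approximate the posterior means. Then $\gamma^{[m]}$ can be brought arbitrarily close to the smallest solution of $\gamma=\delta/(w+t\,\mathrm{mmse}(\gamma))$. That solution increases to $\gamma_A$ as $t\uparrow1$. The whole procedure uses $O(npK)$ operations, which proves (c).

*Residuals for part (a).* The function $t\mapsto\max F_t$ is convex, and $D$ is strictly increasing. So $F_t$ has a unique maximizer $\gamma_t$ for all but countably many $t$. Choose such a $t$, and note that $\gamma_t\to\gamma_*$ as $t\uparrow1$.

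Let $\mathbf Y$ collect all responses, and let $\mathbf X$ collect all columns outside $J$. Let $\mathcal O=(S\setminus J,V_1,\dots,V_K)$. Define
$$\hat v_k=\mathrm E\big[u^{(k)}/V_k\mid\mathbf X,\mathbf Y\big],\qquad v_k^\circ=\mathrm E\big[u^{(k)}/V_k\mid\mathbf X,\mathbf Y,\mathcal O\big],$$
and take $r^{(k)}=\hat v_k/\|\hat v_k\|$. Given $\mathcal O$, the tasks are independent, and Lemma 6 applies to $v_k^\circ$. By orthogonality,
$$\mathrm E\|\hat v_k-v_k^\circ\|^2=\gamma_t+o(1)-\mathrm E\|\hat v_k\|^2.$$
So $a_k\to\sqrt{\gamma_t}$ will follow from
$$\liminf\mathrm E\|\hat v_k\|^2\ge\gamma_t.\tag{15}$$

The vector $(-\hat v_k)_k$ is the gradient of $\log \mathsf p(\mathbf Y\mid\mathbf X)$ in $\mathbf Y$. Let $\mathbf Y'$ be $\mathbf Y$ plus independent Gaussian noise of variance $\varepsilon s$ per entry. De Bruijn's identity and the decrease of Fisher information under convolution give
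$$h(\mathbf Y'\mid\mathbf X)-h(\mathbf Y\mid\mathbf X)\le\frac{\varepsilon sK}2\,\mathrm E\|\hat v_1\|^2,\tag{16}$$
where $h$ is differential entropy. The left side equals
$$\big[h(\mathbf Y'\mid\mathbf X,\mathcal O)-h(\mathbf Y\mid\mathbf X,\mathcal O)\big]+\big[I(\mathcal O;\mathbf Y'\mid\mathbf X)-I(\mathcal O;\mathbf Y\mid\mathbf X)\big].$$

By Lemma 1, the first bracket is $Ks[\mathcal H(w+\varepsilon)-\mathcal H(w)+o(1)]$, where $\mathcal H(w)=\frac\delta2\log w+\mathcal J_t(w)$. The envelope theorem gives $\mathcal H'(w)=\gamma_t/2$.

For the second bracket, first note that
$$I(\mathcal O;\mathbf Y\mid\mathbf X)\le ts\log(p/s)+o(Ks).$$
The main term is the entropy of $S\setminus J$. The variances contribute at most the sum of the expected divergences of $\mathcal N(0,V_kI_n)$ from $\mathcal N(0,wsI_n)$, which is $o(Ks)$.

Next, condition on the $V_k$ and on $|S\setminus J|$. With probability $1-o(1)$, we can raise every noise variance in $\mathbf Y'$ to $(w+2\varepsilon)s$. This produces an instance of our model, which is above its statistical threshold when $t$ is close to one and $\varepsilon$ is small. By (7),
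$$I(\mathcal O;\mathbf Y'\mid\mathbf X)\ge ts\log(p/s)-o(Ks).$$
The second bracket is therefore at least $-o(Ks)$. Letting $\varepsilon\to0$ in (16) proves (15), and hence (a).

### 6.2 Converse

If $\kappa<\kappa_{\rm inf}$, Theorem 1 applies. Otherwise, let $\gamma=\gamma_*$ and $\kappa<\kappa_{\rm ex}(\gamma)$. Maximum likelihood maximizes the probability of exact recovery. We show that exchanging one active feature for an inactive one raises the likelihood with probability $1-o(1)$.

*Analysis of one task.* Take $S=[s]$, and let $\mathbb P_0$ be the law of a task whose first two coefficients are set to zero. Under $\mathbb P_0$, let $u$ be a draw from the posterior of the noise given $(Y,X_3,\dots,X_s)$. Put $\zeta=(u-\hat u)/\sigma^2$, where $\hat u$ is the posterior mean.

The expected trace of the posterior covariance of $u$ is $O(s^2)$. Its derivative in $1/\sigma^2$ is minus the expected squared Frobenius norm of that covariance (Payaró and Palomar, 2009). By increasing $1/\sigma^2$ by at most $s^{-3/2}$, we can make this expected squared norm $O(s^{7/2})$. We may do so, since lowering the noise only helps the estimator and $\nu$ is unchanged.

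For two posterior draws, this bound and Lemma 6 give, in probability,
$$\langle\zeta,\zeta'\rangle\to0,\qquad\|\zeta\|^2\to\delta/\nu-\gamma.\tag{17}$$

The true law of the task has density $\mathcal R(X_1,X_2)$ with respect to $\mathbb P_0$, where
$$\mathcal R(y_1,y_2)=\mathrm E_{b_1,b_2,u}\exp\Big(\frac{\langle b_1y_1+b_2y_2,u\rangle}{\sigma^2}-\frac{\|b_1y_1+b_2y_2\|^2}{2\sigma^2}\Big).$$

Let $y_1,y_2$ be fresh standard Gaussian vectors. The posterior law of $(\langle y_1,\zeta\rangle,\langle y_2,\zeta\rangle)$ tends weakly in probability to $\mathcal N(0,(\delta/\nu-\gamma)I_2)$. To see this, compute the mean and variance over $y_1,y_2$ of its characteristic function, as in Diaconis and Freedman (1984), and use (17).

Put $z(y)=\langle y,\hat u\rangle/\|\hat u\|$. Truncating the integrand in $\mathcal R$ now gives
$$\mathcal R(y_1,y_2)\ge L_\gamma(z(y_1))\,L_\gamma(z(y_2))-o_P(1).\tag{18}$$
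The product on the right has a fixed law, and both it and $\mathcal R$ have mean one. Their difference therefore tends to zero in $L^1(\mathbb P_0)$. In particular, the true law is contiguous to $\mathbb P_0$.

For $j\in S$, define
$$\Lambda_j(y)=\log\frac{\mathsf p(Y\mid X_{S\setminus j},X_j=y)}{\mathsf p(Y\mid X_{S\setminus j})}.$$
Then $e^{\Lambda_1(y)}=\mathcal R(y,X_2)/\mathrm E_{y'}\mathcal R(y',X_2)$. So $\Lambda_1(y)=\log L_\gamma(z(y))+o_P(1)$, both for $y=X_1$ and for a fresh $y$. The same holds for $\Lambda_2$.

Let $Q_0$ and $Q_1$ be the laws of $\log L_\gamma(g)$ and $\log L_\gamma(\sqrt\gamma\,b+g)$. Under the true law, we have shown that:

- $(\Lambda_1(X_1),\Lambda_2(X_2))$ tends in law to $Q_1\otimes Q_1$;
- the law of $\Lambda_1(y)$ for a fresh $y$, given $(X_S,Y)$, tends to $Q_0$ in probability.

Let $\varepsilon_p\to0$ slowly. Call an index $j$ *regular* if the conditional law of $\Lambda_j(y)$ is within Lévy distance $\varepsilon_p$ of $Q_0$. Call the task *regular* if all but $\varepsilon_ps$ indices are regular and the empirical law of the $\Lambda_j(X_j)$ is within $\varepsilon_p$ of $Q_1$. By exchangeability and Chebyshev's inequality, a task is regular with probability $1-o(1)$.

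*Choice of a level.* Put $\bar\kappa=\kappa(1-\theta)$, so that $K\sim\bar\kappa\log p$. The Cramér rate functions of $Q_0$ and $Q_1$ are
$$\mathcal I_0(\tau)=\sup_\lambda\{\lambda\tau-\log M_\gamma(\lambda)\},\qquad \mathcal I_1(\tau)=\mathcal I_0(\tau)-\tau.$$
By assumption, $e(\lambda)=1-\lambda(1-\theta)+\bar\kappa\log M_\gamma(\lambda)$ is positive on $[0,1]$. Let $\lambda_0\in(0,1]$ minimize it there, and put $\tau=(\log M_\gamma)'(\lambda_0)$.

If $\lambda_0<1$, then $\bar\kappa\tau=1-\theta$, so $\bar\kappa\mathcal I_0(\tau)=1-e(\lambda_0)$ and $\bar\kappa\mathcal I_1(\tau)=\theta-e(\lambda_0)$. If $\lambda_0=1$, then $\mathcal I_1(\tau)=0$ and $\bar\kappa\mathcal I_0(\tau)\le1-\theta$. Since $\mathcal I_0$ is continuous near $\tau$, in both cases there is $\eta>0$ with
$$\bar\kappa\,\mathcal I_1(\tau)<\theta,\qquad\bar\kappa\,\mathcal I_0(\tau+3\eta)<1.\tag{19}$$

We use Cramér's lower bound for independent summands whose laws converge weakly, uniformly in the summand. It follows from the i.i.d. case by restricting the summands to finitely many short intervals that are continuity sets of the limit.

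*Finding the exchange.* With probability $1-o(1)$, all but $o(K)$ tasks are regular. Condition on $(X_S,Y)$ in every task up to a permutation of the active columns. The $K$ permutations are independent and uniform.

Let $\mathcal E_j$ be the event that $j$ is regular in every regular task and
$$\sum_{k\text{ regular}}\Lambda_j^{(k)}(X_j^{(k)})\le K(\tau+\eta).$$
By (19) and Cramér's bound, $s\Pr(\mathcal E_j)\to\infty$. For distinct $i$ and $j$, sampling without replacement gives
$$\Pr(\mathcal E_i\cap\mathcal E_j)\le\Big(\frac s{s-1}\Big)^K\Pr(\mathcal E_j)^2.$$
Since $K=o(s)$, the second moment method shows that some $\mathcal E_j$ occurs with probability $1-o(1)$. Take the first such $j$.

The inactive columns are independent of each other and of everything used so far. By (19) again, with probability $1-o(1)$ some $j'\notin S$ satisfies
$$\sum_{k\text{ regular}}\Lambda_j^{(k)}(X_{j'}^{(k)})\ge K(\tau+2\eta).$$
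Take the first such $j'$. Replacing $j$ by $j'$ raises the log-likelihood of the regular tasks by at least $\eta K$.

It remains to bound the loss in the irregular tasks. In any task, and for fixed $j,j'$, Jensen's inequality bounds the change in log-likelihood from below by the posterior mean of
$$-\frac{\beta_j\langle W,X_j-X_{j'}\rangle}{\sigma^2}-\frac{\beta_j^2\|X_j-X_{j'}\|^2}{2\sigma^2}.$$
This variable is bounded in $L^2$. Given which tasks are irregular, the choice of $(j,j')$ is independent of those tasks. By Cauchy–Schwarz, their expected total loss is $o(K)$. The exchange therefore raises the likelihood with probability $1-o(1)$, which proves (b). ∎

## 7. Conclusions

When each task has order $s$ samples, the function (2) determines the number of tasks needed for almost exact recovery, for recovery by low-degree polynomials, and for exact recovery. Almost exact recovery always has a gap between the first two thresholds. For exact recovery, the gap can close completely.

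The results assume uncorrelated features, independent random coefficients and a fixed signal-to-noise ratio. We have not treated the general covariances allowed by Wang et al. (2013). We also do not know whether $\kappa_{\rm ex}(\gamma_A)$ is a computational barrier when $\gamma_A<\gamma_*$.

## Appendix A. Proof of Lemma 2

We use two transport inequalities. A law at divergence $\mathsf K$ from a product measure on $s$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{s\mathsf K/2}$ (Marton, 1986). A law at divergence $\mathsf K$ from a standard Gaussian can be coupled to it with expected squared distance at most $2\mathsf K$ (Talagrand, 1996).

Condition on $(S,T)$ and apply the first inequality to $\beta_S$. Then condition also on $\beta_S$ and apply the second to $(X,W/\sigma)$. The resulting $U'$ has the required conditional law. By the chain rule, the two average divergences sum to $I(T;U\mid S)=o(s)$.

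The Gaussian parts therefore differ by $o(s)$ in expected squared norm, and $\beta,\beta'$ differ in $o(s)$ coordinates on average. For every $R$,
$$\mathrm E\|\beta-\beta'\|^2\le4R^2\,o(s)+8s\,\mathrm E\big[b^2\mathbf 1\{|b|>R\}\big].$$
Letting $R\to\infty$ proves the main claim. The bound on $Y-Y'$ follows because $\|\beta\|$ and $\|X_S'\|_{\rm op}$ are $O_P(\sqrt s)$. ∎

## Appendix B. Proof of Lemma 3

(a) We have $\mathrm E\iota_S=h(Y)-h(W)-I(\beta;Y\mid X_S)$. The Gaussian upper bound on entropy and the lower bound $h(Y\mid\beta)$ give
$$h(Y)=\tfrac n2\log\big(2\pi e(s+\sigma^2)\big)+o(s).$$
Now apply Lemma 1 and (5).

(b) For a fixed set $A$, the mean $\mathrm E\iota_A=I(X_A;Y)$ depends only on $|A|$. Since the columns are independent, its increments are $I(X_{\ell+1};Y,X_1,\dots,X_\ell)$. By exchangeability, these are nondecreasing in $\ell$. Hence
$$\mathrm E\iota_A\le\frac{|A|}s\,\mathrm E\iota_S.\tag{20}$$

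Write $\iota_A=\Phi_\emptyset-\Phi_A$, where
$$\Phi_A=-\log\mathrm E_{\bar\beta}\exp\Big(-\frac{\|Y-X_A\bar\beta_A\|^2}{2\bar v}-\frac n2\log\frac{\bar v}{\sigma^2}\Big),\qquad\bar v=\sigma^2+\|\bar\beta_{S\setminus A}\|^2,$$
and $\bar\beta$ is drawn from the prior.

The quantity $\Phi_A$ equals the posterior mean of the two nonnegative terms subtracted in the exponent, plus the divergence of the posterior from the prior. So the posterior mean of $\|Y-X_A\bar\beta_A\|^2/\bar v$ is at most $2\Phi_A$. By the entropy inequality and sub-Gaussianity, the posterior mean of $\|\bar\beta\|^2$ is at most $C(s+\Phi_A)$.

Differentiating along a segment and applying Cauchy–Schwarz gives
$$\Big|\log\frac{s+\Phi_A(U)}{s+\Phi_A(U')}\Big|\le C\Big(\frac{\|Y-Y'\|}s+\frac{\|X_S-X_S'\|_{\rm op}}{\sqrt s}\Big).$$
Jensen's inequality gives $\max_A\Phi_A\le C(s+\|Y\|^2/s+\|X_S\|_{\rm op}^2)$, which is $O(s)$ in $L^2$. For the coupling of Lemma 2, it follows that
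$$\mathrm E\max_A|\Phi_A(U)-\Phi_A(U')|=o(s).\tag{21}$$
Since $U'$ is independent of $T$ given $S$, (20) and (21) prove (b).

(c) Apply Lemma 2 to $T=\mathbf 1\{\Phi_S>\mathrm E\Phi_S\}$. By (21),
$$\mathrm E|\Phi_S-\mathrm E\Phi_S|=2\,\mathrm E\big[(\Phi_S(U)-\Phi_S(U'))\,T\big]=o(s).\qquad∎$$

## Appendix C. Proof of Lemma 4

Condition on $(S,B)$, on all $u^{(k)}$ and on all columns outside $J$. This fixes the residuals. For $j\in J$, the vectors $X_j^{(k)}$ are then independent over $k$, with law
$$\mathcal N\big(B_{jk}u^{(k)}/V_k,\ (1-B_{jk}^2/V_k)I_n\big).$$
Hence
$$\langle X_j^{(k)},r^{(k)}\rangle=a_kB_{jk}+\sqrt{1-B_{jk}^2/V_k}\;g_{jk},$$
where $g_j$ is as stated. This settles the case $j\notin S$.

Since $K\asymp\log p$, with probability $1-o(1)$ every $j\in S\cap J$ has $\|B_j\|,\|g_j\|\le C\sqrt K$, where $B_j$ is the $j$th row of $B$. On this event, the error is at most a constant times
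$$\sqrt K\Big(\sum_k(a_k-\sqrt\gamma)^2\Big)^{1/2}+\frac{K^{3/2}}s=o_P(K).\qquad∎$$

## Appendix D. Proof of Lemma 6

Put $m=X\beta$ and $\hat m=\mathrm E[m\mid X,Y]$, so that $u-\hat u=\hat m-m$. The mutual information is concave in $1/v$, with derivative $\frac12\mathrm E\|m-\hat m\|^2$ (Guo et al., 2005).

Its limit $\mathcal J_t$ is therefore concave in $1/w$. By the envelope theorem, it is differentiable exactly where the minimizer in Lemma 1 is unique, hence at all but countably many $w$. At the given $w$, its derivative in $1/w$ is $e_*/2$, where $e_*=\delta w-\gamma_tw^2$. Derivatives of concave functions converge at such a point, so
$$\mathrm E\|m-\hat m\|^2/s^2\to e_*.\tag{22}$$

To prove concentration, add an observation $y=\sqrt{\varepsilon/s}\,m+N$, where $N$ is standard Gaussian. Let
$$\Delta=\log\frac{\mathsf p(y\mid m)}{\mathsf p(y\mid X,Y)}.$$
By sufficiency, $\Delta$ is the difference of the information densities for $\beta$ at precisions $1/v+\varepsilon/s$ and $1/v$. Lemma 1 and Lemma 3(c), with rescaled parameters, show that $\Delta/s$ converges in probability. The limit is $\varepsilon e_*/2+o(\varepsilon)$ as $\varepsilon\to0$.

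Let $\mathsf q$ be the density of $\mathcal N(\sqrt{\varepsilon/s}\,\hat m,I_n)$. The ratio $\mathsf q(y)/\mathsf p(y\mid X,Y)$ has mean one, so
$$\Delta\le\log\frac{\mathsf p(y\mid m)}{\mathsf q(y)}+O_P(1)=\frac\varepsilon{2s}\|m-\hat m\|^2+O_P(\sqrt s).$$
Letting $\varepsilon\to0$ gives $\|m-\hat m\|^2/s^2\ge e_*-o_P(1)$. Together with (22), this yields $\|u-\hat u\|^2/s^2\to e_*$ in $L^1$.

Also, $\|u\|^2/s^2\to\delta w$ in $L^1$. The identities
$$\|\hat u\|^2=\mathrm E\big[\|u\|^2-\|u-\hat u\|^2\mid X,Y\big],\qquad 2\langle u,\hat u\rangle=\|u\|^2+\|\hat u\|^2-\|u-\hat u\|^2$$
complete the proof. ∎
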